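# The Price of Elimination in Active Sequential Hypothesis Testing with Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations a Decision-Maker (DM) loses by identifying one of $H$ hypotheses through multi-stage elimination, where each stage repeats one action and must justify its discards from its own samples. Such a strategy is a tree, and it has $H$ leaves when its clusters are disjoint.

Suppose that the error probability is $\delta\le H^{-3}$ and that Kullback–Leibler divergences are at most a constant times squared Hellinger distances. We determine the largest possible ratio between the worst-case sample sizes of the best $L$-leaf tree and the best adaptive strategy. The ratio is $\Theta(H^2)$ for $L=H$, and
$$\Theta\left(\ln^2H+\frac{\ln^3H}{\ln^2(L/H)}\right)\qquad\text{for }L\ge H+\sqrt H .$$
The latter is attained in polynomial time by letting clusters overlap.

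For the mean sample size, with arbitrary distributions, a uniform prior and $\delta=H^{-3}$, the ratio for $H+m\le2H$ leaves is $H/(m+1)$ up to polylogarithmic factors. With unlimited leaves, finite divergences and $\delta\to0$, the largest loss against Chernoff's bound is a factor $(\frac12+o(1))\ln^2H$. None of these ratios depends on a minimum separation between hypotheses.

## I. Introduction

In diagnosis, quality control and network monitoring, a DM chooses which measurement to take next and wants a reliable decision after few measurements. It is convenient to organize such a procedure as a flowchart. Each step runs one examination, rules out some explanations, and points to the next step.

The classical theory proceeds differently. Wald [2] introduced the sequential test for two hypotheses, and Armitage [3] extended it to several. Chernoff [4] added actions, and his asymptotically optimal policy was developed further in [5], [6]. These policies pool the evidence of all actions. So do the elimination rules of [9], [10], which retain asymptotic optimality.

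Gan, Jia and Li (GJL) [7] analyzed a flowchart that repeats one action until its distribution is identified. Its mean sample size is within a factor $O(s^{-1}\ln H\ln(H/\delta))$ of the optimum, where $s$ is the smallest nonzero divergence. One close pair of distributions makes this factor arbitrarily large.

Vershinin, Cohen and Gurewitz [1] therefore proposed to partition the hypotheses into clusters for each action and to discard whole clusters. They report large savings over GJL in simulations. Their guarantee is that the Bayes risk vanishes, which does not compare the strategy with the best one. Their sequel [8] lists better clustering mechanisms and multidimensional distributions as open directions.

In this paper, we determine how much cluster elimination can lose and how to cluster so as to lose the least. A partition needs an empty gap between clusters, and the gaps may be narrow under every action even when the hypotheses are easy to tell apart. We instead keep borderline hypotheses in more than one cluster. This removes the need for a gap but enlarges the flowchart, so the question becomes a tradeoff between size and samples. We prove three results.

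1. **Worst-case sample size** (Theorem 1). Under the regularity condition (A2) and for $\delta\le H^{-3}$, disjoint clusters lose a factor $\Theta(H^2)$. With $2H$ leaves the loss is $\Theta(\ln^3H)$. With $He^{\sqrt{\ln H}}$ leaves it is $\Theta(\ln^2H)$, and larger trees do no better.
2. **Mean sample size** (Theorem 2). For arbitrary distributions and a prior with smallest mass $\pi_{\min}$, some tree with at most $H+m\le 2H$ leaves loses at most $H/(m+1)$ times a polylogarithm of $1/(\delta\pi_{\min})$. The factor $H/(m+1)$ is necessary. In particular, no choice of disjoint clusters or representatives avoids a worst-case loss of order $H$.
3. **Vanishing error** (Theorem 3). For finite divergences and unlimited size, the worst first-order loss as $\delta\to0$ is $(\frac12+o(1))\ln^2H$.

Several of our tools come from other problems. Duplicating points near a cut while controlling $\sum|W|^{1+\rho}$ is Indyk's idea for $\ell_\infty$ nearest-neighbor search [12], where a lower bound appears in [13]. Our ball carving follows the region-growing method, as in [15]. The closest phenomenon is due to Makarychev and Shan [14], who showed that extra leaves reduce the price of explainable $k$-means from nearly linear to polylogarithmic. Two of our hard instances resemble those of that literature [14], [20]. These works measure geometric distortion, whereas we measure samples against all adaptive strategies on the same instance.

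Our benchmark uses a reference model assembled action by action, as in [16], [17], and Lemma 4 uses the greedy covering argument [18]. Rejecting models through per-action confidence sets is also common in structured bandits [11].

## II. System Model

### A. Notation

We write $\lambda=\ln H$ and $\Lambda=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The binary divergence is $\mathrm{kl}(p,q)$.

### B. Model

The hypotheses are $\mathcal H=\{0,\dots,H-1\}$, with $H\ge3$ and a prior $\pi$ satisfying $\pi_{\min}>0$. The action set $\mathcal A$ is finite. Under hypothesis $i$, action $a$ returns an independent sample with known density $f_i^a$ on an arbitrary space. Let $D_a(i\|j)$ be the Kullback–Leibler divergence, and define the Hellinger distance by
$$h_a^2(i,j)=1-\int\sqrt{f_i^af_j^a}.$$
We use the following assumptions.

- **(A1) Validity.** For all $i\ne j$, some action has $h_a(i,j)>0$. This is assumed throughout.
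- **(A2) Regularity.** $D_a(i\|j)\le\kappa h_a^2(i,j)$ for all $a,i,j$. This is used only for Theorem 1.
- **(A3) Finiteness.** All divergences are finite. This is used only for Theorem 3.

A *normal instance* has $f_i^a=\mathcal N(\mu_i(a),1)$ with $\mu_i(a)\in[0,1]$. It satisfies $h_a^2(i,j)\ge(\mu_i(a)-\mu_j(a))^2/10$, so (A2) holds with $\kappa=5$.

A strategy may be adaptive and randomized. It takes $N$ samples, $N_a$ of them from action $a$, and declares $\Psi\in\mathcal H$. It is *$\delta$-correct* if $\mathbb P_i(\Psi\neq i)\le\delta$ for every $i$. Its *budget* is the largest value of $N$ over all runs. Among $\delta$-correct strategies, let $B^*(\delta)$ be the least budget and $N^*(\delta)$ the infimum of $\sum_i\pi_i\mathbb E_iN$.

An *elimination tree* is a finite rooted tree whose nodes carry alive sets. The root carries $\mathcal H$, each child carries a subset of its parent's set, and each leaf carries the single hypothesis it declares. An internal node is a *stage*. It draws at least one fresh sample from a single action, stops by any sequential rule, and selects a child using only these samples and possibly randomization.

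The tree is *$\delta$-valid* if it is $\delta$-correct and, at each stage, every alive $i$ is discarded with probability at most $\delta$ when the stage's samples come from $i$. Define $B_L(\delta)$ and $N_L(\delta)$ like $B^*(\delta)$ and $N^*(\delta)$, but over $\delta$-valid trees with at most $L$ leaves. The trees of [1, Algorithm 1] and [7, Algorithm 2] have disjoint children, and hence $H$ leaves.

We use the following standard inequality [19, Lemma 1]. Let $\mathbb Q$ and $\mathbb P$ assign mutually absolutely continuous distributions to each action. For a strategy that stops almost surely, and an event $E$ determined when it stops,
$$\sum_a\mathbb E_{\mathbb Q}[N_a]\,D(\mathbb Q^a\|\mathbb P^a)\ge\mathrm{kl}(\mathbb Q(E),\mathbb P(E)).\tag{1}$$

## III. Sample Acquisition Policy

The DM selects the action under which the alive set $U$ has the largest average spread. Define
$$\sigma^2(U)=\max_a\frac1{|U|^2}\sum_{i,j\in U}h_a^2(i,j),\qquad \tau=\max_{|U|\ge2}\sigma^{-2}(U).$$
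Only the analysis uses $\tau$.

### A. Preprocessing Step: Overlapping Per-Action Clusters

Fix an action and write $h$ for its distance. A cover of $U$ by subsets has *resolution* $\varepsilon$ if every subset of $U$ of diameter less than $\varepsilon$ lies in one member. We call $\varepsilon^{-2}$ the *price* of the corresponding stage.

One way to obtain such a cover is *carving with margin $\varepsilon$*. Start with $R=U$, and write $\mathcal B(x,s)=\{i\in R:h(i,x)\le s\}$ for the current $R$. Repeatedly choose $x\in R$ and $s\geq0$, output the cluster $\mathcal B(x,s+\varepsilon)$, and delete only its *core* $\mathcal B(x,s)$ from $R$. The clusters and the leftover $R$ together have resolution $\varepsilon$. Indeed, a set of diameter less than $\varepsilon$ either meets no core or lies in the cluster of the first core it meets.

We now define $\mathrm{Split}(U,\rho)$, where $\rho\in[0,1]$ controls the overlap. Let $n=|U|\ge2$ and $\sigma=\sigma(U)$, and use an action attaining $\sigma$.

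**Case 0: $\rho=0$.** Take a minimum spanning tree of $U$, rooted so that every edge $e$ has $k_e\le n/2$ vertices below it. Let $\varepsilon_e$ be the length of $e$, and choose $e$ maximizing $k_e\varepsilon_e^2$. The clusters are the components of the graph joining pairs at distance less than $\varepsilon_e$. This is the clustering of [1], with the Hellinger distance and an automatically chosen radius.

**Case 1: $\rho>0$, and more than $n/2$ hypotheses lie within $\sigma/4$ of some $x\in U$.** Rank the values $(h(i,x)-\sigma/4)_+$ as $g_1\ge\dots\ge g_n$. Put
$$u_0=\ln2,\qquad u_{r+1}=u_r+\min\{1,\rho u_r\},\qquad k_r=\lceil ne^{-u_r}\rceil,$$
up to the first index $\bar r$ with $k_{\bar r}=1$. Let $\varepsilon_r=g_{k_{r+1}}-g_{k_r}$, and choose $r<\bar r$ maximizing $e^{-u_{r+1}}\varepsilon_r^2$. There are two clusters: $W'$ holds the ranks less than $k_r$, and $W''$ holds the ranks greater than $k_{r+1}$.

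**Case 2: $\rho>0$, and there is no such $x$.** Put $K=\lceil1/\rho\rceil$ and $s_0=\sigma/4$. For $k\ge0$, let
$$\varepsilon_k=\frac{\sigma2^{-k/2}}{16K},\qquad s_{k+1}=s_k-K\varepsilon_k>0,\qquad v_k=2^k\ln2 .$$
Carve in levels $k=0,1,\dots$ until $R$ is empty. At level $k$, repeat the following while some $x\in R$ has $|\mathcal B(x,s_{k+1})|>ne^{-v_{k+1}}$:

- Set $p_t=|\mathcal B(x,s_{k+1}+t\varepsilon_k)|/n$, and find $0\le t<K$ with $p_{t+1}^{1+\rho}\le p_t$.
- Carve at radius $s_{k+1}+t\varepsilon_k$ with margin $\varepsilon_k$.

Each level that produces a cluster is one stage. Its children are its clusters and its leftover set, if nonempty. The leftover set proceeds to the next such level.

### B. Multi-Staged Algorithm

Every stage uses the same test, with a threshold $\gamma\ge1$. After $n$ fresh samples, let $\hat\imath_n$ maximize their likelihood among the alive hypotheses, and let
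$$S_n=\{j\text{ alive}: n\,h^2(\hat\imath_n,j)<\gamma\}.$$
The stage stops as soon as some child contains $S_n$, and it selects that child. No representative has to stand in for a cluster.

> **Algorithm 1: Multi-Stage Elimination with Overlapping Clusters**
>
> 1. Set $U\leftarrow\mathcal H$.
> 2. While $|U|\ge2$:
>    - Compute $\mathrm{Split}(U,\rho)$.
>    - Run its stages until one of its clusters $W$ is selected.
>    - Set $U\leftarrow W$.
> 3. Declare the member of $U$.

## IV. Analysis

Our main result is the tradeoff between size and budget. Let
$$\Pi(H,H)=H^2,\qquad \Pi(H,L)=\ln^2H+\frac{\ln^3H}{\ln^2(L/H)}\quad(L>H).$$

**Theorem 1.** *Let $\delta\le H^{-3}$, and let $L\ge H$ be an integer.*

*(i) Under (A2), $B_L(\delta)\le C\kappa\,\Pi(H,L)B^*(\delta)$. Algorithm 1 attains this bound, and its tree can be computed from the Hellinger distances in time polynomial in $H$ and $|\mathcal A|$.*

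*(ii) Let $H$ exceed an absolute constant. If $L=H$ or $L\ge H+\sqrt H$, some normal instance has $B_L(\delta)\ge c\,\Pi(H,L)B^*(\delta)$. For the remaining $L$, this holds with $\Pi(H,L)/\ln^3H$ in place of $\Pi(H,L)$.*

Part (i) rests on three lemmas.

**Lemma 1.** *A stage of resolution $\varepsilon$ always stops within $\lceil4\gamma/\varepsilon^2\rceil$ samples. If the true hypothesis $i$ is alive, then with probability at least $1-He^{-\gamma}$ we have $i\in S_n$ for all $n$. On that event $i$ survives. If, in addition, one child contains all alive $j$ with $h(i,j)<r$, then on that event the stage stops within $\lceil4\gamma/r^2\rceil$ samples.*

*Proof.* Under $i$, the process $e^{nh^2(i,j)}\prod_{t\le n}\sqrt{f_j^a(X_t)/f_i^a(X_t)}$ is a nonnegative supermartingale starting at one. It is at least $e^\gamma$ whenever $\hat\imath_n=j$ and $i\notin S_n$. Ville's maximal inequality and a union bound over $j$ give the probability bound. The stopping bounds hold because $S_n$ has diameter less than $2\sqrt{\gamma/n}$. ∎

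**Lemma 2.** *The clusters $W$ of $\mathrm{Split}(U,\rho)$ are proper subsets of $U$ and satisfy*
$$\sum_W|W|^{1+\rho}\le|U|^{1+\rho}.\tag{2}$$
*The stages leading to $W$ have total price at most*
$$\frac{8|U|\,(|U|-|W|)}{\sigma^2(U)}\quad(\rho=0),\qquad\frac{C(\lambda+\rho^{-2})}{\sigma^2(U)}\ln\frac{|U|}{|W|}\quad(\rho>0).$$

**Lemma 3.** *(a) Under (A2), $B^*(\delta)\ge\tau\Lambda/(6\kappa)$ for $\delta\le1/8$.*

*(b) For arbitrary distributions, let a $\frac14$-correct strategy have finite means $T_i=\mathbb E_iN$. Then $\sigma^{-2}(U)\le C\max_{i\in U}T_i$ whenever $|U|\ge2$. Moreover, for each $i$ there are $w_a\ge0$ with $\sum_aw_a\le CT_i$ and $\sum_aw_ah_a^2(i,j)\ge1$ for all $j\ne i$.*

Lemmas 2 and 3 are proved in Appendices A-A and A-B.

*Proof of Theorem 1.* Take $\rho=\min\{1,\ln(L/H)/\lambda\}$ and $\gamma=\ln(H^3/\delta)\le2\Lambda$. By (2) and induction, the tree has at most $H^{1+\rho}\le L$ leaves.

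Each stage either discards a hypothesis or ends a split, so a path has at most $2H$ stages. By Lemma 1, the tree is $\delta$-valid.

The bounds of Lemma 2 telescope. Every path has total price at most
$$8\tau H^2\quad(\rho=0),\qquad C\tau\lambda(\lambda+\rho^{-2})\quad(\rho>0).\tag{3}$$
A stage uses at most $5\gamma$ times its price in samples, so Lemma 3(a) gives the bound in (i). The construction is polynomial because there are at most $H^2$ leaves, and $\rho\ge c/(H\lambda)$ when $\rho>0$. Part (ii) is proved in Appendices A-D to A-F. ∎

We turn to the Bayesian mean sample size, the quantity studied in [1]. Here no regularity is needed.

**Theorem 2.** *Let $0\le m\le H$ and $\delta\le1/8$.*

*(i) For arbitrary distributions and every prior,*
$$N_{H+m}(\delta)\le C\,\frac{H}{m+1}\,\ln^6H\,\ln\frac1{\delta\pi_{\min}}\;N^*(1/4).$$

*(ii) Some normal instance with a uniform prior has $N^*(\delta)\le C\ln(H/\delta)$ and $N_{H+m}(\delta)\ge c\frac H{m+1}\ln\frac1\delta$.*

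Part (i) is an existence statement, since its tree is built from the means of a near-optimal strategy. The power of $\ln H$ is not optimized.

The proof needs two more lemmas. The first replaces pooled evidence by one decisive action per rival. Let
$$G_H=\sum_{n=1}^{H-1}\frac1n\sum_{k=1}^n\frac1k=\left(\tfrac12+o(1)\right)\ln^2H .$$

**Lemma 4.** *Let $d_{aj},w_a\ge0$ satisfy $\sum_aw_ad_{aj}\ge1$ for each of $H-1$ rivals $j$. Then there are $t_a\ge0$ with $\max_at_ad_{aj}\ge1$ for every $j$ and $\sum_at_a\le G_H\sum_aw_a$.*

*Proof.* Put $V=\sum_aw_a$ and $\alpha_n=\frac1n\sum_{k\le n}\frac1k$. When $n$ rivals remain uncovered, some action has $\sum_jd_{aj}\ge n/V$ over them. Sort these entries as $d_{(1)}\ge\dots\ge d_{(n)}$. Some $k$ has $kd_{(k)}\ge1/(V\alpha_n)$, since otherwise their sum would be less than $n/V$.

Adding $1/d_{(k)}$ to $t_a$ covers $k$ rivals at a cost of at most $V\alpha_n$ each. Repeat until none remain. Since $\alpha_n$ is decreasing in $n$, the total cost is at most $V\sum_{n<H}\alpha_n$. ∎

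The second lemma places few likely hypotheses near cluster boundaries. It is proved in Appendix A-C.

**Lemma 5.** *Fix an action, a set $U$, weights $w_i\ge0$, and $\varepsilon,\rho\in(0,1]$. Let $M=\lceil4\rho^{-1}\log_2H\rceil+5$. There is a cover of $U$ by sets of diameter less than $\varepsilon$ that satisfies (2) and has resolution $c\varepsilon/(\lambda M)$. Moreover, there are $r_i\in(0,1]$ such that each set $\{j\in U:h(i,j)<r_i\}$ lies in one cluster, and*
$$\sum_{i\in U}w_ir_i^{-2}\le C\lambda^2M\varepsilon^{-2}\sum_{i\in U}w_i.$$

*Proof of Theorem 2.* Take a $\frac14$-correct strategy with means $T_i$ and $\bar T=\sum_i\pi_iT_i\le2N^*(1/4)$.

*Step 1: a noiseless procedure.* A *query* $(a,\varepsilon)$ has price $\varepsilon^{-2}$ and replaces the alive set by an arbitrary nonempty subset of $h_a$-diameter less than $\varepsilon$. Group the hypotheses into classes $\{i:2^k\le T_i<2^{k+1}\}$. Until one hypothesis remains, process the lowest class with alive members as follows.

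Let $S$ be its alive members. Follow the tree of Algorithm 1 for $S$ with $\rho=1$, replacing each stage by a query with the same action and resolution. After each query, some child contains all surviving members of $S$, and we move to it. Eventually at most one member survives. By (3), applied to $S$, and Lemma 3(b), the price is at most $C\lambda^22^k$.

If a member $i$ survives, apply Lemmas 3(b) and 4 with $d_{aj}=h_a^2(i,j)$. Ask the queries $(a,t_a^{-1/2})$ for all $t_a>0$, at a total price of at most $C\lambda^2T_i$. Afterwards, $i$ is either discarded or alone.

Summing over the classes shows that
$$\text{the queries begun while $i$ is alive have total price at most }C\lambda^2T_i.\tag{4}$$

*Step 2: the tree.* Define $\rho$ by $H^{1+\rho}=H+m+\frac12$. Then $0<\rho\le1$ and $M\le C\lambda^2H/(m+1)$. Set
$$\gamma=\ln\frac{H^2M}{\delta\pi_{\min}}\le C\ln\frac1{\delta\pi_{\min}}.$$
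Build the tree from the root. Skip a query if the alive set already has diameter less than its $\varepsilon$. Otherwise, implement it at a node $v$ by the cover of Lemma 5, with weights $w_{v,i}=\pi_i\mathbb P_i(\text{reach }v)$ on the alive hypotheses.

By (2), there are at most $H+m$ leaves. Every stage discards a hypothesis, so a path has fewer than $H$ stages. Let $E$ be the event that the good event of Lemma 1 holds at every visited stage. Then $\mathbb P_i(E^c)\le H^2e^{-\gamma}=\delta\pi_{\min}/M$, and the tree is $\delta$-valid.

By Lemmas 1 and 5, followed by (4),
$$\mathbb E[N;E]\le5\gamma\sum_{v,i}w_{v,i}r_{v,i}^{-2}\le C\gamma\lambda^2M\sum_{v,i}w_{v,i}\varepsilon_v^{-2}\le C\gamma\lambda^4M\bar T .$$
On every run, the resolution bound and (4), applied to the final survivor, give $N\le C\gamma\lambda^4M^2\max_iT_i$. Since $\max_iT_i\le\bar T/\pi_{\min}$, we also have $\mathbb E[N;E^c]\le C\gamma\lambda^4M\bar T$. This proves (i). Part (ii) is proved in Appendix A-D. ∎

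**Corollary 1.** *For a uniform prior, $\delta=H^{-3}$ and $0\le m\le H$, the supremum of $N_{H+m}(\delta)/N^*(\delta)$ over all instances lies between $cH/(m+1)$ and $CH\ln^7H/(m+1)$.*

*Proof.* Apply Theorem 2 and $N^*(1/4)\le N^*(\delta)$. ∎

Finally, we let $\delta\to0$ and remove the size constraint. Chernoff's constant is
$$V_i=\min\Big\{\sum_aw_a:\ w\ge0,\ \sum_aw_aD_a(i\|j)\ge1\text{ for all }j\ne i\Big\}.$$
By (1), $\delta$-correct strategies have $\mathbb E_iN\ge(V_i-o(1))\Lambda$. On normal instances this is attained [4], [5].

**Theorem 3.** *(i) Under (A3), there are $\delta$-valid trees with $\limsup_{\delta\to0}\mathbb E_iN/\Lambda\le G_HV_i$ for all $i$ simultaneously.*

*(ii) There are normal instances on which all $\delta$-valid trees have $\liminf_{\delta\to0}\mathbb E_0N/\Lambda\ge(1-o(1))G_HV_0$. Here $o(1)$ refers to $H\to\infty$.*

*Proof.* For each action, take $\lceil\sqrt\Lambda\rceil$ samples and branch on a maximum-likelihood density, discarding nothing. Let the candidate $i$ be the hypothesis that matches all these densities, or $0$ if there is none. The candidate is true with probability tending to one.

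Take $t$ from Lemma 4 with $d_{aj}=D_a(i\|j)$, and fix $\xi>0$. For each $t_a>0$, draw $\lceil(1+\xi)t_a\Lambda\rceil$ samples from $a$. Discard $j$ if this stage's likelihood ratio of $i$ to $j$ is at least $2|\mathcal A|/\delta$. By Markov's inequality, these stages discard the true hypothesis with total probability at most $\delta/2$.

If several hypotheses survive, finish with Algorithm 1 at error $\delta/2$. This takes $O(\Lambda)$ samples and, by the law of large numbers, is needed with probability $o(1)$. Letting $\xi\to0$ slowly proves (i). Part (ii) is proved in Appendix A-E. ∎

## V. Numerical Results

The following numbers are evaluations of the proved bounds, not simulations.

Take the instance of Appendix A-D with $H=10^4$ and $\delta=10^{-12}$. Random actions followed by a maximum-likelihood decision are $\delta$-correct with $4421$ samples. Every $\delta$-correct tree with disjoint clusters needs more than $5.5\times10^5$ samples on average under the uniform prior. Under its worst hypothesis, its mean exceeds $2.7\times10^9$.

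By contrast, the first-order factor $G_H$ of Theorem 3 is about $6.3$ for $H=16$ and $48.7$ for $H=10^4$. The constants in the upper bounds of Theorems 1 and 2 are large, and we make no claim about the empirical performance of those trees at these sizes.

## Appendix A: Miscellaneous Proofs

### A. Proof of Lemma 2

**Case 0.** The clusters are disjoint and have resolution $\varepsilon_e$. By minimality of the spanning tree, hypotheses on opposite sides of $e$ are at least $\varepsilon_e$ apart. Hence each cluster omits at least $k_e$ hypotheses.

Let $F=k_e\varepsilon_e^2$. Subtree sizes strictly decrease along a path from the root, so every vertex is within $\sqrt F\sum_{k\le n/2}k^{-1/2}\le\sqrt{2Fn}$ of the root. Thus $\sigma^2\le8Fn$, and $\varepsilon_e^{-2}=k_e/F\le8n(n-|W|)/\sigma^2$.

**Case 1.** By Minkowski's inequality, $h(\cdot,x)$ has root mean square at least $\sigma/2$ on $U$. Therefore $g$ has root mean square at least $\sigma/4$. Also, $g_{k_0}=0$.

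Let $F=\max_re^{-u_{r+1}}\varepsilon_r^2$. For integers $l\geq0$, let $b_l$ count the indices $r<\bar r$ with $u_r\in[l,l+1)$. Each such index has $\varepsilon_r\le e\sqrt Fe^{l/2}$ and $u_{r+1}-u_r\ge\min\{1,\rho(l+1)/2\}$. Hence
$$b_l\le1+\frac2{\rho(l+1)},\qquad b_l=0\ \text{ for }l>\ln n .$$
For $q\in(e^{-k-1},e^{-k}]$, summing the increments with $u_r<k+1$ gives $g_{\lceil nq\rceil}\le e\sqrt F\sum_{l\le k}b_le^{l/2}$. By Young's convolution inequality,
$$\frac{\sigma^2}{16}\le\int_0^1g_{\lceil nq\rceil}^2\,dq\le e^2F\sum_{k\ge0}\Big(\sum_{l\le k}b_le^{-(k-l)/2}\Big)^2\le CF\sum_lb_l^2\le CF(\lambda+\rho^{-2}).\tag{5}$$
In particular, the chosen $\varepsilon_r$ is positive.

A set contained in neither cluster includes a rank at least $k_r$ and a rank at most $k_{r+1}$. Its diameter is then at least $\varepsilon_r$, so the cover has resolution $\varepsilon_r$.

Put $p=e^{-u_{r+1}}$. Then $|W'|/n\le e^{-u_r}\le\frac12$, so $(|W'|/n)^{1+\rho}\le p$. Also, $|W''|/n\le1-p$. This proves (2) and shows that $\ln(n/|W|)\ge p$ for both clusters. The price is $\varepsilon_r^{-2}=p/F$, and (5) gives the required bound.

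**Case 2.** Throughout level $k$, every $x\in R$ has $|\mathcal B(x,s_k)|\le ne^{-v_k}$. For $k=0$ this is the case assumption, and for $k>0$ it is the exit condition of the previous level. Hence $\ln(1/p_0)<2v_k$ and $\ln(1/p_K)\ge v_k$. Since $(1+\rho)^K\ge2$, the required $t$ exists. The set $R$ is exhausted once $ne^{-v_{k+1}}<1$.

For each cluster, $(|W|/n)^{1+\rho}$ is at most the fraction of $U$ in its core. The cores are disjoint, which proves (2). A cluster of level $k$ has $\ln(n/|W|)\ge2^k\ln2$. The stages leading to it have price at most $\sum_{l\le k}\varepsilon_l^{-2}\le C2^k/(\rho\sigma)^2$. ∎

### B. Proof of Lemma 3

Fix $U$ with $|U|\ge2$. For each action $a$, choose $x_a\in U$ minimizing $\sum_{j\in U}h_a^2(x_a,j)$. Let $\mathbb Q_U$ be the model in which action $a$ has density $f^a_{x_a}$. For every $a$,
$$\frac1{|U|}\sum_{j\in U}h_a^2(x_a,j)\le\sigma^2(U).\tag{6}$$

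**(a)** Take a $\delta$-correct strategy with budget $B$. Apply (1) to $\mathbb Q_U$, $\mathbb P_j$ and the event $\{\Psi\ne j\}$, and average over $j\in U$. The average of $\mathbb Q_U(\Psi\ne j)$ is at least $\frac12$. By (A2), (6) and joint convexity of $\mathrm{kl}$,
$$B\kappa\sigma^2(U)\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12(\Lambda-\ln4)\ge\Lambda/6 .$$

**(b)** Let $\mathbb Q$ be any model under which a given strategy stops almost surely. Put $\beta=\sqrt{\mathbb Q(\Psi=j)}+\sqrt{\mathbb P_j(\Psi\ne j)}$. We claim that, if $\beta<1$,
$$I_j:=\sum_a\mathbb E_{\mathbb Q}[N_a]\,h^2(\mathbb Q^a,f_j^a)\ge(1-\beta)^2/4.\tag{7}$$

Let $Z_t$ be the square root of the likelihood ratio of $j$ to $\mathbb Q$ after $t$ samples. Let $z=2/(1-\beta)$, and let $\nu$ be the minimum of $N$ and the first time that $Z_t>z$. Before $\nu$, a sample from $a$ reduces the conditional mean of $Z$ by at most $zh^2(\mathbb Q^a,f_j^a)$. The stopped process has second moments at most one, so it is uniformly integrable. Therefore $1-\mathbb E_{\mathbb Q}Z_\nu\le zI_j$.

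On the other hand, Cauchy–Schwarz on $\{\Psi=j\}$ and its complement gives $\mathbb E_{\mathbb Q}Z_N\le\beta$. Hence
$$\mathbb E_{\mathbb Q}Z_\nu\le\mathbb E_{\mathbb Q}[Z_\nu;Z_\nu>z]+\mathbb E_{\mathbb Q}Z_N\le1/z+\beta,$$
which proves (7).

Now run the given strategy 41 times and take a plurality vote. By Hoeffding's inequality the error is at most $0.01$, and the means are $41T_i$. With $\mathbb Q=\mathbb P_i$ and $j\ne i$, we have $\beta\le0.2$. By (7), the weights $w_a=7\,\mathbb E_iN_a$ prove the second assertion.

For the first assertion, truncate the repeated strategy at $n=\lfloor4100\max_{i\in U}T_i\rfloor$ samples. Its error on $U$ is then at most $0.02$. All but at most one $j\in U$ have $\mathbb Q_U(\Psi=j)\le\frac12$, and hence $\beta<0.85$. Averaging (7) over $U$ and using (6) gives $n\sigma^2(U)\ge c$. ∎

### C. Proof of Lemma 5

We may assume that the total weight is positive. Adding the average weight to every $w_i$ doubles the total and makes each weight at least $1/(2H)$ of it. Put
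$$J=\lceil\log_2(2H)\rceil,\qquad\Delta=\varepsilon/(7J),\qquad\varepsilon'=\Delta/M.$$
We carve with margin $\varepsilon'$ until $R$ is empty.

In each round, choose any $x\in R$. The weight of a ball cannot more than double $J$ times, so some $r\in\{0,3\Delta,\dots,3(J-1)\Delta\}$ satisfies
$$w(\mathcal B(x,r+3\Delta))\le2w(\mathcal B(x,r)).$$
Let $s_t=r+\Delta+t\varepsilon'$ and $p_t=|\mathcal B(x,s_t)|/|R|$. Call $t\in\{0,\dots,M-1\}$ *good* if
$$p_{t+1}^{1+\rho}+(1-p_t)^{1+\rho}\le1.\tag{8}$$

If $t$ is not good, then $p_t<1$, $p_t<p_{t+1}^{1+\rho}$ and $1-p_{t+1}<(1-p_t)^{1+\rho}$. When $p_{t+1}\le\frac12$, such a step multiplies $p_t$ by more than $2^\rho$. When $p_t\ge\frac12$, it multiplies $1-p_t$ by less than $2^{-\rho}$. At most one step is of neither type, and all nonzero fractions are at least $1/H$. Thus at most $2\rho^{-1}\log_2H+2<M/2$ indices are not good.

Let $\phi_t(i)=\max\{\varepsilon',|h(i,x)-s_t|\}^{-2}$. The radii are spaced by $\varepsilon'$, so the average of $\phi_t(i)$ over $t$ is at most $6/(M\varepsilon'^2)=6M/\Delta^2$. By Markov's inequality, some good $t$ has
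$$\sum_{i\in\mathcal B(x,r+3\Delta)}w_i\phi_t(i)\le24M\Delta^{-2}w(\mathcal B(x,s_t)).\tag{9}$$
Carve at this radius $s=s_t$. The cluster has diameter at most $6J\Delta<\varepsilon$. Telescoping (8) over the rounds gives (2).

Let $d_i$ be the minimum of $\Delta$ and the numbers $|h(i,x)-s|$ over the rounds that begin with $i\in R$. Set $r_i=\max\{\varepsilon'/2,d_i\}$. The open ball of radius $d_i$ around $i$ avoids all earlier cores and lies in the core of $i$. The open ball of radius $\varepsilon'/2$ lies in a cluster because the resolution is $\varepsilon'$. This proves the containment claim.

Finally, $r_i^{-2}$ is at most $\Delta^{-2}$ plus four times the sum of $\phi_t(i)$ over the rounds with $i\in\mathcal B(x,r+3\Delta)$. The cores are disjoint, so (9) gives $\sum_iw_ir_i^{-2}\le97M\Delta^{-2}w(U)$. ∎

### D. Lower Bounds for Trees with Few Leaves

All our hard instances are solved quickly by the same strategy. Suppose that a normal instance has
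$$\frac1{|\mathcal A|}\sum_a(\mu_i(a)-\mu_j(a))^2\ge s\quad\text{for all }i\ne j.$$
Take $n$ independent uniform actions and decide by maximum likelihood. The Bhattacharyya bound gives error at most $He^{-ns/10}$. Therefore
$$N^*(\delta)\le B^*(\delta)\le\lceil10s^{-1}\ln(H/\delta)\rceil.\tag{10}$$

For the first instance, take $d=\lceil216\lambda\rceil$ actions. Under each action, independently, let the means be a random permutation of $0,\frac1H,\dots,\frac{H-1}H$. Each squared difference has expectation at least $\frac16$. By Hoeffding's inequality, its average over the actions is below $\frac1{12}$ with probability at most $H^{-3}$. We can therefore fix an instance with $s=\frac1{12}$.

Consider any $\delta$-correct tree with at most $H+m$ leaves, where $m\le H/2$. At least $H-m\geq2$ hypotheses label exactly one leaf. Call this set $Z$, and let $v$ be the lowest common ancestor of its leaves. Each $i\in Z$ must reach $v$, and select its own child there, with probability at least $1-\delta$.

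Order $Z$ by the means under the action of $v$. Some adjacent pair belongs to different children. Choose $k=\min\{H-m,m+2\}\ge(m+2)/2$ consecutive members of $Z$ that include this pair. Their means span at most $(2m+1)/H$, and each of them has a different child from some other one. By (1), the mean length of stage $v$ under each of them is at least
$$\frac{2H^2\,\mathrm{kl}(1-\delta,\delta)}{(2m+1)^2}\ge\frac{H^2\Lambda}{(2m+1)^2}.$$

This also bounds the budget from below. With (10), it proves Theorem 1(ii) for $H\le L<H+\sqrt H$.

Multiplying by $(1-\delta)k/H$ proves Theorem 2(ii) for $m\le H/2$. For larger $m$, it suffices that $\mathbb E_iN\ge\Lambda$, which follows from (1) because all divergences are at most $\frac12$. ∎

### E. Lower Bounds for Trees of Any Size

**Short stages.** Consider a stage of a $\delta$-valid tree on a normal instance, with action $a$, and feed it samples from $\mathcal N(y,1)$. For $\theta\in(0,1)$ and every alive $j$,
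$$\mathbb P_y\big(j\text{ is discarded after }n\text{ samples, with }n(\mu_j(a)-y)^2\le2\theta^2\Lambda\big)\le\delta^{(1-\theta)^2}.\tag{11}$$
If $\mu_j(a)=y$, this is immediate. Otherwise, the event depends on the first $\lfloor2\theta^2\Lambda/(\mu_j(a)-y)^2\rfloor$ samples. Under $j$, their likelihood ratio of $y$ to $j$ has $L^{1/\theta}$ norm at most $e^{\theta(1-\theta)\Lambda}$, and the event has probability at most $\delta$. Hölder's inequality gives (11).

Take $\theta^2=\frac18$ and $\delta\le H^{-3}$, so that $H\delta^{(1-\theta)^2}<1$. For a tree with a finite budget, a union bound gives the following.

> **(P)** For every stage and every $y$, some outcome of the stage, of length $n$, retains all alive $j$ with $n(\mu_j(a)-y)^2\le\Lambda/4$.

**The instance.** Take $H^2$ actions and set $\mu_0\equiv0$. Let $y_g=1+g/\lambda$ and $p_g=e^{-y_g}$. Divide the rivals into groups, indexed by the integers $g\ge0$ with $y_g\le\lambda$, each of size at least $H/(2\lambda^2)$.

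A rival $j$ in group $g$ has a random support that contains each action independently with probability $p_g$. Its mean is $(Hp_g)^{-1/2}\le1$ on the support and zero elsewhere.

Since $H^2p_g\ge H$ and $p_g\le1/e$, Chernoff bounds give two properties with probability tending to one. The average of $\mu_j(a)^2$ over the actions is $(1+o(1))/H$, uniformly in $j\ne0$, and (10) applies with $s=1/(2H)$. Consequently,
$$V_0\le(2+o(1))H,\qquad B^*(\delta)\le CH\Lambda\quad(\delta\le H^{-3}).\tag{12}$$

Let $n_g=(1-p_g)(\lambda-y_g-6\ln\lambda)_+/p_g$. If $n_g>0$, a fixed set of $\lfloor n_g\rfloor$ actions misses a given support of group $g$ with probability at least $e^{y_g}\lambda^6/H$. It therefore meets all supports of the group with probability at most $\exp(-e^{y_g}\lambda^4/2)$. There are at most $\exp(2\lambda^2e^{y_g})$ such sets. We can thus fix an instance satisfying (12) in which, for every $g$, meeting all supports of group $g$ requires at least $n_g$ actions.

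Suppose that $t\ge0$ satisfies $\max_at_a\mu_j(a)^2\ge1$ for every $j\ne0$. For each $g$, at least $n_g$ actions then have $t_a\ge Hp_g$. Hence
$$\sum_at_a=\int_0^\infty|\{a:t_a\ge x\}|\,dx\ge H(1-e^{-1/\lambda})\sum_gp_gn_g=\left(\tfrac12-o(1)\right)H\lambda^2.\tag{13}$$
The last step is a Riemann sum for $\int_1^\lambda(1-e^{-y})(\lambda-y-6\ln\lambda)_+\,dy$.

**The term $\ln^2H$ in Theorem 1(ii).** Starting at the root, follow the outcomes given by (P) with $y=0$. Hypothesis $0$ is never discarded, so each rival is discarded in a stage with $n\mu_j(a)^2>\Lambda/4$. Apply (13) to $t_a=4N_a/\Lambda$ on this run. The budget is at least $cH\lambda^2\Lambda$, and (12) gives the claim.

**Proof of Theorem 3(ii).** Fix $\theta<1$. We may assume $\mathbb E_0N\le H\lambda^2\Lambda$, since otherwise the bound already holds. This also bounds the expected number of stages.

Apply (11) with $y=0$, and take a union bound over the visited stages and the rivals. With $\mathbb P_0$-probability tending to one as $\delta\to0$, every rival is discarded in a stage with $n\mu_j(a)^2>2\theta^2\Lambda$. On this event, (13) gives $N\ge(1-o(1))\theta^2H\lambda^2\Lambda$. Let $\theta\to1$ and use (12). ∎

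### F. The Size-Dependent Term in Theorem 1(ii)

Let $L\ge H+\sqrt H$ and $\ell=\ln(L/H)$. It remains to find an instance with ratio at least $c\lambda^3/\ell^2$. Theorem 1(ii) then follows by choosing the worse of this instance and that of Appendix A-E.

**The instance.** Take $d=\lceil216\lambda\rceil$ actions, and draw the $H$ mean vectors independently and uniformly from $[0,1)^d$. As in Appendix A-D, (10) holds with $s=\frac1{12}$ with probability tending to one. In that case $B^*(\delta)\le C\Lambda$.

Divide $[0,1)$ into $q=\lceil6H^{0.6}\rceil$ equal half-open cells. A *box* is a product of runs of consecutive cells. Write $|Q|$ for its volume and $\#Q$ for the number of hypotheses in it. There are at most $q^{2d}=e^{O(\lambda^2)}$ boxes. By a Chernoff bound, for large $H$ we can fix an instance that also satisfies
$$\#Q\ge H|Q|/2\quad\text{whenever }|Q|\ge H^{-0.95}.\tag{14}$$

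Take a $\delta$-valid tree with at most $L$ leaves and budget $B$. Since $\lambda^3/\ell^2\le CH\lambda^3$, we may assume $B\le H^{1.2}\Lambda$. Delete the children that are never selected. For a child $u$, let $n_u$ be the largest stage length with which it is selected, and put $\varepsilon_u=\sqrt{\Lambda/n_u}\ge H^{-0.6}$. Let $\Xi_v$ be the largest sum of $\varepsilon_u^{-2}$ along a path strictly below $v$. Since stages use fresh samples, $\Xi_{\rm root}\le B/\Lambda$.

**An inductive bound.** For a box $Q$ whose hypotheses are all alive at $v$, define
$$Y(v,Q)=\big|\{\text{leaves of the subtree of }v\text{ with label in }Q\}\big|-\#Q+H|Q|/2 .$$
Every alive hypothesis labels a leaf of this subtree, so $Y(v,Q)\ge H|Q|/2$. We claim that, for every $\eta>0$,
$$Y(v,Q)\ge\frac{H|Q|}2\,(H^{0.3}|Q|)^\eta\,e^{-16\eta^3\Xi_v}.\tag{15}$$

We use induction from the leaves. The claim is immediate if $|Q|\le H^{-0.3}$. Otherwise, (14) gives $\#Q\ge2$, so $v$ is a stage. Let $I$ be the side of $Q$ in the coordinate of its action.

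Apply (P) to the center of each cell of $I$. This assigns the cell to a child $u$. That child retains all hypotheses of $Q$ in the cell and in the $k_u$ cells on either side, where
$$k_u=\lfloor(q\varepsilon_u-1)/2\rfloor\ge q\varepsilon_u/4.$$
For each child, take the union of these neighborhoods within $I$, and split it into maximal runs. Denote all the resulting runs by $I_r$ and their children by $u_r$. Let $Q_r$ be $Q$ with the side $I$ replaced by $I_r$. All hypotheses of $Q_r$ are alive at $u_r$.

Runs of the same child are disjoint, so no leaf is counted twice in $\sum_rY(u_r,Q_r)$. The boxes $Q_r$ cover $Q$. Each one-cell slab $Q'$ of $Q$ has volume at least $H^{-0.3}/q\ge H^{-0.95}$, so $\#Q'-H|Q'|/2\ge0$ by (14). Therefore
$$Y(v,Q)\ge\sum_rY(u_r,Q_r).\tag{16}$$

Let $x_r=|Q_r|/|Q|$. Let $z_r$ be the fraction of the cells of $I$ that lie in $I_r$ and are assigned to $u_r$, so that $\sum_rz_r=1$.

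If $I_r\ne I$, one end of $I_r$ is interior to $I$. By maximality, none of the $k_{u_r}$ cells at that end is assigned to $u_r$. Hence $x_r\ge z_r+b$ with $b=\varepsilon_{u_r}/4$. The weighted arithmetic–geometric mean inequality and $\ln t\le t^2$ give
$$x_r^{1+\eta}\ge z_r(b/\eta)^\eta\ge z_re^{-\eta^3/b^2}=z_r\exp(-16\eta^3\varepsilon_{u_r}^{-2}).$$
If $I_r=I$, then $x_r=1$ and the resulting inequality is trivial. Insert the induction hypothesis into (16), and use $\Xi_{u_r}+\varepsilon_{u_r}^{-2}\le\Xi_v$ and $\sum_rz_r=1$. This proves (15).

**Conclusion.** At the root, with $Q=[0,1)^d$, inequality (15) gives
$$0.3\eta\lambda-16\eta^3B/\Lambda\le\ln(2L/H-1)\le2\ell .$$
Choosing $\eta=10\ell/\lambda$ yields $B\ge\Lambda\lambda^3/(16000\,\ell^2)$. Since $B^*(\delta)\le C\Lambda$, this completes the proof of Theorem 1. ∎
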